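# Exceptional eigenvalues for the gluing of Perron–Frobenius eigenmeasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schlosser and Korda glue compatible invariant measures of subsystems to an invariant measure of the whole system, and leave the case of other eigenmeasures open. We determine how far their theorem extends on compact state spaces where compatible complex measures have a common extension, such as products. For Lipschitz differential equations, and for unimodular eigenvalues of maps, gluing always succeeds. For surjective maps, the eigenvalues at which it can fail form a relatively closed subset of the open unit disc that is symmetric under conjugation. We show that every such set occurs, for a smooth map with two subsystems, even though every eigenmeasure of either subsystem lifts on its own. For a single subsystem, in contrast, the non-zero exceptional eigenvalues, if there are any, fill an annulus that reaches the unit circle. For commonly driven scalar linear filters satisfying a covering condition we compute the exceptional set exactly: two filters with rates $a_1,a_2\in(0,1)$ give the annulus $a_1a_2\le|\lambda|<1$.

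**keywords:** Koopman theory, Perron–Frobenius operator, sparsity, eigenmeasure, marginal problem, Laplace average

## 1 Introduction

A continuous map $f:X\to X$ of a compact set acts on measures by push forward, $P\mu:=f_\#\mu$. This Perron–Frobenius operator is the adjoint of the Koopman operator $Tu:=u\circ f$. Its fixed points are the invariant measures, and solutions of $P\mu=\lambda\mu$ with $|\lambda|$ close to one are used to detect almost invariant and almost cyclic sets [7].

Building on [4], Schlosser and Korda [12] study which of these objects can be obtained from subsystems, that is, from groups of coordinates that evolve on their own. The marginals of an eigenmeasure solve the eigenvalue equations of the subsystems and agree on overlaps. For invariant measures they prove a converse: compatible measures can be glued [12, Theorem 1]. For other eigenvalues they suggest Laplace averages, noting that existence and boundedness of these averages are a problem [12, Section 4.1]. We settle when such a gluing exists for differential equations and for surjective maps. Throughout we assume that the underlying marginal problem for complex measures is solvable, as it is on product spaces.

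The argument of [12] carries over to $|\lambda|=1$, and this covers all Lipschitz differential equations (Theorem 1). For non-invertible maps it does not. We call $\lambda$ *exceptional* if some compatible family of eigenmeasures with eigenvalue $\lambda$ cannot be glued. Consider the basic sparsity pattern of [12] with two linear filters,
$$x^+=h(x),\qquad y^+=a_1y+b_1(x),\qquad z^+=a_2z+b_2(x),$$
where $0<a_1,a_2<1$ and the subsystems are $(x,y)$ and $(x,z)$. Under a covering condition the exceptional eigenvalues are exactly those with
$$a_1a_2\le|\lambda|<1 .$$
So gluing fails right next to the unit circle and works again near zero. Corollary 1 gives the threshold for any number of filters and any grouping into subsystems. Section 5 shows failure for a polynomial map of the cube, and for explicit eigenmeasures that describe almost invariant sets.

Our main result is that for general surjective maps no such law holds. The exceptional set is closed in the open unit disc and symmetric under conjugation, and it has no other property (Theorem 3). This is an effect of gluing: for lifting from a single subsystem, the non-zero exceptional eigenvalues always form an annulus, possibly empty (Theorem 4).

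Apart from [12], the closest results concern lifting invariant measures through a factor map [6, 8], in particular for skew products with contracting fibres [3, 11]. Our filters are of the type studied in [1, 13]. We know of no earlier result on the gluing problem for $|\lambda|<1$. Our method is to translate it into a spectral question for the Koopman operator modulo the observables of the subsystems. We then use three classical tools: localization of approximate eigenfunctions along an orbit, which goes back to Mather (see [5]), stability of Jensen's functional equation [9, 15], and Berberian's extension [2].

## 2 Notations

The open unit disc in $\mathbb C$ is $\mathbb D$. For a compact space $X$ we write $\mathcal C(X)$ for the continuous complex functions with the supremum norm. Its dual $\mathcal M(X)$ consists of the complex Borel measures, with pairing $\langle u,\mu\rangle:=\int u\,d\mu$. The projection of $\mathbb R^d$ onto the coordinates in $I\subset\{1,\dots,d\}$ is $\Pi_I$. The oscillation of a function is $\operatorname{osc}F:=\sup_{p,q}|F(p)-F(q)|$.

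The Chebyshev polynomial of degree $r$ is $C_r$. The interval $[-1,1]$ splits into $r$ *branches*, each of length at most $\pi/r$, which $C_r$ maps homeomorphically onto $[-1,1]$. Constants implied by $O(\cdot)$ are absolute.

## 3 Setting and preliminary definitions

Let $f:\mathbb R^d\to\mathbb R^d$ be continuous, and let $X\neq\emptyset$ be compact with $f(X)\subset X$. Following [12], a set $I$ *induces a subsystem* if $\Pi_I\circ f=f_I\circ\Pi_I$ for some map $f_I$. We fix such sets $I_1,\dots,I_N$ and put $X_k:=\Pi_{I_k}(X)$ and $P^{I_k}:=(f_{I_k})_\#$.

The set $X$ *factors* if the $I_k$ cover $\{1,\dots,d\}$ and $X=\{x:\Pi_{I_k}(x)\in X_k\text{ for all }k\}$. The *running intersection property* holds if for every $k\geq2$ the set $I_k\cap(I_1\cup\dots\cup I_{k-1})$ lies in some $I_l$ with $l<k$. It is automatic for $N=2$.

**Definition 1.** Measures $\mu_k\in\mathcal M(X_k)$, $k=1,\dots,N$, are *compatible* if
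$$(\Pi_{I_k\cap I_l})_\#\mu_k=(\Pi_{I_k\cap I_l})_\#\mu_l\quad\text{for all }k,l.$$
For disjoint $I_k,I_l$ this means equal total mass. They form a *$\lambda$-family* if in addition $P^{I_k}\mu_k=\lambda\mu_k$ for all $k$; zero measures are allowed. The family *glues* if there is $\mu\in\mathcal M(X)$ with
$$P\mu=\lambda\mu,\qquad (\Pi_{I_k})_\#\mu=\mu_k\quad\text{for all }k.$$
For $N=1$ we say that $\mu_1$ *lifts*.

We are interested in obstructions that come from the dynamics, so we make the following assumption.

**Assumption 1.** Every compatible family is the family of marginals of some $\mu\in\mathcal M(X)$.

The next lemma is essentially classical [10]. We include the short proof.

**Lemma 1.** *Assumption 1 holds in each of the following cases.*

1. *$N=1$.*
2. *$X$ is a product of compact sets, one for each block of a partition of the coordinates, and each $I_k$ is a union of blocks.*
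3. *$X$ factors and the running intersection property holds.*

**Proof:** The first case follows from the Hahn–Banach theorem.

Suppose there are commuting Borel maps $R_k=\sigma_k\circ\Pi_{I_k}$ of $X$, with $\Pi_{I_k}\circ\sigma_k=\mathrm{id}$, such that $R_kR_l(x)$ depends only on $\Pi_{I_k\cap I_l}(x)$. Put $E_k:=(R_k)_\#$ and $\hat\mu_k:=(\sigma_k)_\#\mu_k$. Then $E_k\hat\mu_k=\hat\mu_k$, and compatibility gives $E_l\hat\mu_k=E_k\hat\mu_l$. The measure $\mu:=\sum_k\prod_{i<k}(\mathrm{Id}-E_i)\hat\mu_k$ satisfies
$$E_l\mu=\sum_k\prod_{i<k}(\mathrm{Id}-E_i)E_k\hat\mu_l=\Big(\mathrm{Id}-\prod_{i\le N}(\mathrm{Id}-E_i)\Big)\hat\mu_l=\hat\mu_l ,$$
so it has the required marginals.

In the second case, let $R_k$ replace the coordinates outside $I_k$ by those of a reference point of $X$. In the third case with $N=2$, take a Borel right inverse $s$ of $\Pi_{I_1\cap I_2}|_X$. Let $R_k$ replace the coordinates of $x$ outside $I_k$ by those of $s(\Pi_{I_1\cap I_2}x)$. The result lies in $X$ because $X$ factors.

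For $N>2$ put $U:=I_1\cup\dots\cup I_{N-1}$, so that $U\cap I_N\subset I_l$ for some $l<N$. If $w\in\mathbb R^U$ has $\Pi_{I_k}w\in X_k$ for all $k<N$, then $w$ agrees on $U\cap I_N$ with a point of $X_N$, and so extends to a point of $X$. Thus $\Pi_U(X)$ factors with respect to $I_1,\dots,I_{N-1}$. We extend $\mu_1,\dots,\mu_{N-1}$ to $\Pi_U(X)$ by induction, and apply the case of two sets to $U$ and $I_N$. $\square$

**Remark 1.** For probability measures the second case is false in general [14]. For this reason [12, Theorem 1] should be read with the running intersection property when $N\ge3$.

**Driven systems.** All our examples consist of a *driver* $x$ and *responses* $y_1,\dots,y_m$:
$$f(x,y)=\big(h(x),g_1(x,y_1),\dots,g_m(x,y_m)\big),\qquad X=B\times Y,\quad Y=Y_1\times\dots\times Y_m. \tag{1}$$
We abbreviate $f(x,y)=(h(x),g(x,y))$. The $k$-th subsystem consists of $x$ and the $y_j$ with $j\in J_k$, where $J_k\subsetneq\{1,\dots,m\}$. Assumption 1 holds by Lemma 1.

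We denote by $\mathcal S$ the collection of minimal subsets of $\{1,\dots,m\}$ that lie in no $J_k$. For $m=2$, $J_1=\{1\}$ and $J_2=\{2\}$, which we call the *basic pattern*, we have $\mathcal S=\{\{1,2\}\}$. For lifting from $J_1=\{1\}$ alone we have $\mathcal S=\{\{2\}\}$.

## 4 Gluing of eigenmeasures of subsystems

We begin with the range in which the proof of [12, Theorem 1] still applies.

**Theorem 1.** *Under Assumption 1, every $\lambda$-family with $|\lambda|\ge1$ glues. For a Lipschitz differential equation with compact positively invariant set $X$ satisfying Assumption 1, and any $\lambda\in\mathbb C$, every compatible family with $P_t^{I_k}\mu_k=e^{\lambda t}\mu_k$ for all $t\ge0$ consists of the marginals of a measure with $P_t\mu=e^{\lambda t}\mu$ for all $t\ge0$.*

Here $P_t$ and $P_t^{I_k}$ denote push forward by the time-$t$ maps.

**Proof:** Push forward does not increase norms, so for $|\lambda|>1$ the family is zero. Let $|\lambda|=1$, and let $\mu^0$ have marginals $\mu_k$. The measures with these marginals and norm at most $\|\mu^0\|$ form a non-empty, convex, weak-$*$ compact set. The weak-$*$ continuous operator $\lambda^{-1}P$ maps this set into itself. It has a fixed point there by the Markov–Kakutani theorem [8, Theorem 10.1].

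In continuous time the time-$t$ maps of the subsystems are injective, so the $P_t^{I_k}$ are isometries. Hence $\operatorname{Re}\lambda=0$ unless the family is zero. The same argument applies to the commuting operators $e^{-\lambda t}P_t$. $\square$

From now on time is discrete. An eigenmeasure with $\lambda\ne0$ lives on $\bigcap_nf^n(X)$, and this set need not inherit any product structure from $X$. The following assumption excludes this trivial source of counterexamples.

**Assumption 2.** $f(X)=X$.

**Definition 2.** The *exceptional set* $\Sigma$ consists of those $\lambda\in\mathbb D$ for which some $\lambda$-family does not glue.

### 4.1 A criterion in terms of the Koopman operator

Let $\mathcal A\subset\mathcal C(X)$ be the space of sums $\sum_ku_k\circ\Pi_{I_k}$ with $u_k\in\mathcal C(X_k)$. It is invariant under $T$. We call a seminorm $[\,\cdot\,]$ on $\mathcal C(X)$ *admissible* if it is equivalent to $\operatorname{dist}(\cdot,\mathcal A)$ and satisfies $[Tu]\le[u]$. The distance itself is admissible.

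Since $T^n-\lambda^n=\sum_{i<n}\lambda^iT^{n-1-i}(T-\lambda)$, an admissible seminorm satisfies
$$[T^nu]\le|\lambda|^n[u]+\frac{[Tu-\lambda u]}{1-|\lambda|}\qquad(\lambda\in\mathbb D,\ n\ge1). \tag{2}$$

**Proposition 1.** *Let Assumptions 1 and 2 hold, let $[\,\cdot\,]$ be admissible and let $\lambda\in\mathbb D$.*

1. *$\lambda\notin\Sigma$ if and only if there is $c>0$ with $[Tu-\lambda u]\ge c[u]$ for all $u\in\mathcal C(X)$.*
2. *$\Sigma$ is closed in $\mathbb D$ and symmetric under complex conjugation.*
3. *If $[T^nu]\ge c[u]$ for all $u$, and $|\lambda|^n<c$, then $\lambda\notin\Sigma$.*
4. *If $\lambda\in\Sigma$, the families that glue form a meagre subspace of the Banach space of $\lambda$-families.*

**Proof:** Recall that a bounded operator on a Banach space is bounded below if and only if its adjoint is surjective. The dual of $\mathcal C(X)/\overline{\mathcal A}$ is the space $\mathcal N$ of measures whose $N$ marginals vanish. So the inequality in the first statement is equivalent to $(P-\lambda)\mathcal N=\mathcal N$. Moreover, $T$ is an isometry by Assumption 2, and hence $P-\lambda$ maps $\mathcal M(X)$ onto itself.

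Suppose $(P-\lambda)\mathcal N=\mathcal N$. Given a $\lambda$-family, take $\mu^0$ with these marginals. Then $(P-\lambda)\mu^0$ lies in $\mathcal N$, so it equals $(P-\lambda)\sigma$ for some $\sigma\in\mathcal N$. The measure $\mu^0-\sigma$ glues the family.

Conversely, let $\lambda\notin\Sigma$ and $\tau\in\mathcal N$. Write $\tau=(P-\lambda)\mu^0$ with $\mu^0\in\mathcal M(X)$. The marginals of $\mu^0$ form a $\lambda$-family, which is glued by some $\mu$. Then $\mu^0-\mu\in\mathcal N$ and $(P-\lambda)(\mu^0-\mu)=\tau$. This proves the first statement.

The second statement follows because being bounded below is an open condition, and because conjugation preserves $\mathcal A$ and commutes with $T$. The third follows from (2). The fourth is the open mapping theorem, applied to the map that sends an eigenmeasure to its marginals. $\square$

To show that some $\lambda\neq0$ is exceptional we will use Laplace sums. For $\psi\in\mathcal C(X)$,
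$$w:=\sum_{n=0}^{M-1}\lambda^{-n}T^n\psi\qquad\text{satisfies}\qquad Tw-\lambda w=\lambda^{1-M}T^M\psi-\lambda\psi. \tag{3}$$

**Remark 2.** If $\lambda\ne0$ and a $\lambda$-family does not glue, then the Laplace averages $L_n:=\frac1n\sum_{i<n}\lambda^{-i}P^i\mu^0$ are unbounded for *every* $\mu^0$ with the given marginals. Indeed, the $L_n$ have the same marginals, and
$$\lambda^{-1}PL_n-L_n=L_{n+1}-L_n+\tfrac1n(L_{n+1}-\mu^0).$$
If they were bounded, a weak-$*$ cluster point of their Cesàro means would glue the family.

For driven systems there is an explicit admissible seminorm. For $S\subset\{1,\dots,m\}$, $x\in B$ and $p,q\in Y$, define the mixed difference
$$\Delta_Su(x;p,q):=\sum_{R\subset S}(-1)^{|S\setminus R|}u(x,y^R),$$
where $y^R_j=q_j$ for $j\in R$ and $y^R_j=p_j$ otherwise. Because $f$ acts on the responses separately,
$$\Delta_S(Tu)(x;p,q)=\Delta_Su\big(h(x);g(x,p),g(x,q)\big). \tag{4}$$

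**Lemma 2.** *For a driven system, the seminorm*
$$[u]:=\sup_{x\in B}[u]_x,\qquad [u]_x:=\max_{S\in\mathcal S}\ \sup_{p,q\in Y}|\Delta_Su(x;p,q)|,$$
*is admissible.*

**Proof:** By (4) we have $[Tu]\le[u]$. Each $J_k$ misses an element of each $S\in\mathcal S$. So $\Delta_S$ annihilates $\mathcal A$, and $[u]\le2^m\operatorname{dist}(u,\mathcal A)$.

For the reverse estimate fix $p\in Y$. Inclusion–exclusion gives
$$u(x,y)=\sum_{R\subset\{1,\dots,m\}}\Delta_Ru(x;p,y). \tag{5}$$
The term indexed by $R$ depends only on $x$ and $(y_j)_{j\in R}$, so it lies in $\mathcal A$ if $R\subset J_k$ for some $k$. Otherwise $R$ contains some $S\in\mathcal S$, and the term is bounded by $2^{|R\setminus S|}[u]$. Hence $\operatorname{dist}(u,\mathcal A)\le4^m[u]$. $\square$

For driven systems, $[\,\cdot\,]$ will always denote this seminorm.

### 4.2 The threshold for scalar responses

The next theorem says that covering gives gluing near zero, while contraction prevents gluing near the unit circle.

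**Theorem 2.** *Consider a driven system with $f(X)=X$ in which the $Y_j$ are non-degenerate intervals.*

1. *Let $n,M_1,\dots,M_m\geq1$ be integers. Suppose that for every $x\in B$ each $Y_j$ can be divided into at most $M_j$ closed intervals, such that for each resulting box $Q\subset Y$ there is $x'\in B$ with $\{x\}\times Q\subset f^n(\{x'\}\times Y)$. Then*
$$\lambda\notin\Sigma\quad\text{whenever}\quad|\lambda|^n<\min_{S\in\mathcal S}\prod_{j\in S}M_j^{-1}.$$
2. *Suppose that each $g_j(x,\cdot)$ is $\beta_j$-Lipschitz with $0<\beta_j<1$, and is not constant on any non-degenerate interval. Then*
$$\lambda\in\Sigma\quad\text{whenever}\quad\min_{S\in\mathcal S}\prod_{j\in S}\beta_j\le|\lambda|<1.$$

**Proof:** 1. Let $S\in\mathcal S$. The quantity $\Delta_Su(x;p,q)$ is additive when the interval between $p_j$ and $q_j$, $j\in S$, is subdivided. It does not depend on $q_j$ for $j\notin S$. So it is a sum of at most $\prod_{j\in S}M_j$ terms $\Delta_Su(x;p',q')$ with $p',q'$ in a common box. By the hypothesis and (4), each term is a mixed difference of $T^nu$. Hence
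$$[u]\le\Big(\max_{S\in\mathcal S}\prod_{j\in S}M_j\Big)[T^nu],$$
and Proposition 1 applies.

2\. The map $f$ is surjective but maps no single fibre onto a fibre. So $h$ is surjective and not injective, and therefore has a non-periodic point $x_*$. Fix $L\geq1$ and choose $x'$ with $h^L(x')=x_*$. Then $h^n(x')\ne x_*$ for all $n\neq L$, and
$$f^L(\{x'\}\times Y)=\{x_*\}\times\prod_j[c_j,d_j]\quad\text{with }c_j<d_j.$$

Let $S\in\mathcal S$ attain the minimum, and call this minimum $\rho$. For $j\in S$ take a Lipschitz function $\phi_j:Y_j\to[0,1]$ with $\phi_j(c_j)=0$ and $\phi_j(d_j)=1$. For continuous $\chi:B\to[0,1]$ put
$$\psi(x,y):=\chi(x)\prod_{j\in S}\phi_j(y_j).$$
For every other $S'\in\mathcal S$ we have $\Delta_{S'}T^n\psi=0$, because $S'\not\subset S$. The difference $\Delta_ST^n\psi$ is $\chi(h^n(x))$ times a product of one-variable differences. Therefore $[\psi]\le1$ and $[T^n\psi]\le C\rho^n$, with $C$ independent of $\chi$ and $n$.

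Let $\rho<|\lambda|<1$. First choose $M>L$ with $C\rho^M\le|\lambda|^M$. Then choose $\chi$ with $\chi(x_*)=1$ and $\chi(h^n(x'))=0$ for all $n<M$, $n\ne L$. The sum $w$ in (3) satisfies $[Tw-\lambda w]\le2$. On the fibre over $x'$ only its term $n=L$ survives, so $[w]\ge|\lambda|^{-L}$.

Since $L$ is arbitrary, $\lambda\in\Sigma$. The circle $|\lambda|=\rho$ is included because $\Sigma$ is closed. $\square$

For linear responses the two bounds meet.

**Corollary 1.** *Let $Y_j=[0,1]$ and $g_j(x,y_j)=a_jy_j+b_j(x)$, with $0<a_j<1$ and continuous $b_j:B\to[0,1-a_j]$. Suppose there are finite sets $\Gamma_j$ such that*

- *the intervals $[c,c+a_j]$, $c\in\Gamma_j$, cover $[0,1]$;*
- *for every $x\in B$, the map $b=(b_1,\dots,b_m)$ takes all values in $\Gamma:=\Gamma_1\times\dots\times\Gamma_m$ on $h^{-1}(x)$.*

*Then $f(X)=X$ and*
$$\Sigma=\{\lambda:\rho\le|\lambda|<1\},\qquad\rho:=\min_{S\in\mathcal S}\prod_{j\in S}a_j .$$

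**Proof:** Surjectivity is immediate, and the second part of Theorem 2 gives one inclusion.

For the other, consider the images of $[0,1]$ under $n$-fold compositions of the maps $t\mapsto a_jt+c$, $c\in\Gamma_j$. They have length $a_j^n$ and cover $[0,1]$. A minimal subcover contains each point at most twice, so it has at most $2a_j^{-n}$ members. It yields a division of $[0,1]$ into $M_j\le2a_j^{-n}$ intervals, each inside one member.

By the second hypothesis, applied $n$ times, every product of members is the image of a fibre under $f^n$, over any prescribed $x$. The first part of Theorem 2 now excludes all $\lambda$ with $|\lambda|^n<2^{-m}\rho^n$. Let $n\to\infty$. $\square$

**Remark 3.** For any rates $a_j$ the hypotheses are met by a $C^\infty$ map of a box. Take $B=[-1,1]$ and $h=C_{2|\Gamma|}$, and let $b$ be constant on every second branch, running through $\Gamma$.

For the basic pattern $\rho=a_1a_2$, whereas lifting from a single subsystem has threshold $a_2$ or $a_1$. In the range $a_1a_2\le|\lambda|<\min(a_1,a_2)$ every eigenmeasure of either subsystem lifts, but a generic compatible pair does not glue.

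### 4.3 Every closed symmetric set is an exceptional set

We need a form of the stability of Jensen's equation [9, 15].

**Lemma 3.** *Let $\phi$ be a continuous complex function on a compact convex set $\Omega$, with*
$$\big|\phi(s)+\phi(s')-2\phi\big(\tfrac{s+s'}2\big)\big|\le\varepsilon\quad\text{for all }s,s'\in\Omega.$$
*On every segment in $\Omega$, $\phi$ differs from its linear interpolant by at most $\varepsilon$. If $\Omega$ is the closed unit disc, then $\phi$ is within $7\varepsilon$ of a function $s\mapsto c+\alpha s+\beta\bar s$.*

**Proof:** On a segment, let the modulus of the difference attain its maximum $M$ at some point. Apply the hypothesis to the nearer endpoint and its reflection in that point. This gives $2M\le M+\varepsilon$.

On the disc, subtract $c+\alpha s+\beta\bar s$ so that $\phi(0)=\phi(1)=\phi(i)=0$. Then $|\phi(-1)|,|\phi(-i)|\le\varepsilon$. Hence $|\phi|\le2\varepsilon$ on the boundary of the square with vertices $\pm1,\pm i$, and $|\phi|\le3\varepsilon$ inside. For $|s|\le1$ the point $s/2$ lies in this square, so $|\phi(s)|\le2|\phi(s/2)|+\varepsilon\le7\varepsilon$. $\square$

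**Theorem 3.** *A set $K\subset\mathbb D$ is the exceptional set of a system satisfying Assumptions 1 and 2 if and only if it is closed in $\mathbb D$ and symmetric under conjugation. Every such $K$ is realized by a driven system with the basic pattern for which $f$ is $C^\infty$ and every eigenmeasure of either subsystem lifts.*

The idea is to add orbits that force every approximate eigenfunction modulo $\mathcal A$ to satisfy Jensen's equation. Only linear functions survive, and their eigenvalues can be prescribed.

**Proof:** Necessity is part of Proposition 1. For $K=\emptyset$ take $f=\mathrm{id}$. Otherwise let $K'$ be the closure of $K$ in $\mathbb C$, so that $K'\cap\mathbb D=K$.

*The system.* We write the two responses as $y\in Y$ and $z\in Z$, where now
$$Y:=\{(y_1,y_2)\in\mathbb C^2:|y_1|,|y_2|\le1\},\qquad Z:=\{1,2,3\}.$$
Let $\ell_1(y):=y_1$, $\ell_2(y):=y_2$ and $\ell_3(y):=y_1+y_2$, and put
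$$\Theta:=\{(i,p,q)\in Z\times Y\times Y:\ \ell_i(p)=\ell_i(q)\}.$$
For $\theta=(i,p,q)\in\Theta$, the map $\gamma_\theta(y):=p+\frac12(1+\operatorname{Re}y_1)(q-p)$ sends $Y$ onto the segment $[p,q]$. Let $\eta_i$ be a map of $Z$ onto $Z\setminus\{i\}$.

With $E:=\{0\}\cup\{2^{-k}:k\ge0\}$, the driver $x=(\kappa,t,\theta)$ ranges over the compact set
$$B:=K'\times\big((E\times\Theta)\cup\{(2,0)\}\big),$$
where $0$ is the origin of the space containing $\Theta$. On $X:=B\times Y\times Z$ define
$$f(\kappa,t,\theta,y,z):=\begin{cases}(\kappa,2t,\theta,\ y,\ z),&t\le\frac12,\\ (\kappa,2,0,\ \gamma_\theta(y),\ \eta_i(z)),&t=1,\\ (\kappa,2,0,\ \kappa y,\ z),&t=2.\end{cases}$$
Each line is polynomial in the real coordinates once $\eta_i(z)$ is interpolated. Patching with cut-off functions of $t$ gives a $C^\infty$ map of the form (1). The first line reaches all points with $t\le1$. The second reaches all points with $t=2$, by taking $p=q$. Thus $f(X)=X$.

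We use two facts, valid for every $n\ge1$.

- **(a)** Every $x$ with $t\le1$ has a preimage under $h^n$, with $t\le\frac12$, over which $f^n$ acts on $(y,z)$ as the identity.
- **(b)** For every $\theta=(i,p,q)\in\Theta$, the point $(\kappa,2,0)$ has the preimage $(\kappa,2^{1-n},\theta)$ under $h^n$. Over it, $f^n$ maps $Y\times Z$ onto $[p,q]\times(Z\setminus\{i\})$.

*$K\subset\Sigma$.* Define $\psi(y,1):=-y_2$, $\psi(y,2):=y_1$ and $\psi(y,3):=0$. If $\{i,j,k\}=Z$, then $\psi(\cdot,j)-\psi(\cdot,k)=\pm\ell_i$. Hence all mixed differences of $\psi$ vanish on each of the sets in (b).

Let $\lambda\in K$ and $\delta>0$. Take a continuous $\chi:K'\to[0,1]$ with $\chi(\lambda)=1$ and support in $\{|\kappa-\lambda|\le\delta\}$. Put $u:=\chi(\kappa)\psi(y,z)$ for $t=2$, and $u:=0$ elsewhere.

The function $Tu-\lambda u$ vanishes for $t\le\frac12$, has vanishing mixed differences for $t=1$, and equals $(\kappa-\lambda)u$ for $t=2$. So $[Tu-\lambda u]\le\delta[u]$, while $[u]>0$. By Proposition 1, $\lambda\in\Sigma$.

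*$\Sigma\subset K$.* Let $\lambda\in\mathbb D\setminus K$ and $\delta:=\operatorname{dist}(\lambda,K')\in(0,2]$. For $u\in\mathcal C(X)$ put
$$\varepsilon:=\frac{[Tu-\lambda u]}{1-|\lambda|}.$$
It suffices to show $[u]=O(\varepsilon/\delta)$. By (2) we have $\limsup_n[T^nu]\le\varepsilon$. Together with (a), this gives $[u]_x\le\varepsilon$ whenever $t\le1$.

Now fix $x=(\kappa,2,0)$ and write $v_z(y):=u(x,y,z)$. Put $F:=v_2-v_3$ and $G:=v_3-v_1$, so that $[u]_x$ is the largest of the oscillations of $F$, $G$ and $F+G$. By (b) and (4), letting $n\to\infty$, these three functions oscillate by at most $\varepsilon$ on each level set of $\ell_1$, $\ell_2$ and $\ell_3$, respectively.

Let $F_0(s):=F(s,0)$ and $G_0(s):=G(0,s)$. Then $|F(y)-F_0(y_1)|\le\varepsilon$ and $|G(y)-G_0(y_2)|\le\varepsilon$, and consequently
$$|F_0(p_1)+G_0(p_2)-F_0(q_1)-G_0(q_2)|\le5\varepsilon\quad\text{if }p_1+p_2=q_1+q_2 .$$
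Let $s,s'$ lie in the closed unit disc and have midpoint $r$. Apply this inequality to $p=(s,r)$, $q=(r,s)$ and to $p=(s',s)$, $q=(r,r)$, and add. The terms in $G_0$ cancel, which leaves
$$|F_0(s)+F_0(s')-2F_0(r)|\le10\varepsilon .$$
By Lemma 3, $F(y)=c+\alpha y_1+\beta\bar y_1+O(\varepsilon)$.

Over $x$ the map $f$ acts as $(y,z)\mapsto(\kappa y,z)$. So $y\mapsto F(\kappa y)-\lambda F(y)$ has oscillation at most $[Tu-\lambda u]\le\varepsilon$. The oscillation of $s\mapsto\alpha' s+\beta'\bar s$ on the unit disc is $2(|\alpha'|+|\beta'|)$, and hence
$$|\alpha|\,|\kappa-\lambda|+|\beta|\,|\bar\kappa-\lambda|=O(\varepsilon).$$
Both $\kappa$ and $\bar\kappa$ lie in $K'$. Therefore $|\alpha|+|\beta|=O(\varepsilon/\delta)$, and $\operatorname{osc}F=O(\varepsilon/\delta)$. The same argument applies to $G$, so $[u]_x=O(\varepsilon/\delta)$.

*Lifting.* For the subsystem $(x,y)$ alone, the seminorm of Lemma 2 is $\sup|u(x,y,z)-u(x,y,z')|$. Apply (a), and (b) with $\theta=(i,y,y)$ and $i\notin\{z,z'\}$. This gives $[u]\le[T^nu]$ for all $n$.

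For $(x,z)$ alone, the seminorm is $\sup|u(x,p,z)-u(x,q,z)|$. By (b), $|v_z(p)-v_z(q)|\le[T^nu]$ whenever $\ell_i(p)=\ell_i(q)$ for some $i\ne z$. Every $p\in Y$ is joined to $0$ by two such steps, through $(-p_2,p_2)$, $(p_1,-p_1)$ or $(p_1,0)$ for $z=1,2,3$, respectively. With (a) this gives $[u]\le4[T^nu]$ for all $n$.

In both cases the exceptional set is empty by Proposition 1. Theorem 1 covers $|\lambda|\ge1$. $\square$

The state space in this proof is disconnected. The same mechanism also works on a box with a chaotic driver.

**Proposition 2.** *There is a surjective $C^\infty$ driven system with the basic pattern on $[-1,1]\times[0,1]^2\times[0,1]^2$, with a Chebyshev polynomial as driver, for which $\Sigma$ is the circle $|\lambda|=\frac12$ and every eigenmeasure of either subsystem lifts.*

**Proof:** For $a\in\{0,1\}$ define affine self-maps of $[0,1]^2$ by
$$H_a(y):=\big(y_1,\tfrac{y_2+a}2\big),\qquad V_a(y):=\big(\tfrac{y_1+a}2,y_2\big),\qquad W(y):=\big(\tfrac{y_1+y_2}2,y_2\big).$$
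Let $\mathcal G$ be the set of pairs of affine self-maps of the square whose linear parts coincide and have determinant $\frac12$. The nine pairs $(H_a,H_b)$, $(V_a,V_b)$, $(W,W)$ can be joined within $\mathcal G$: vary the translations, pass through $\operatorname{diag}(s,\frac1{2s})$ for $\frac12\le s\le1$, and turn on the shear. Take $h=C_{18}$, and let $x\mapsto(g_1(x,\cdot),g_2(x,\cdot))$ be a smooth path in $\mathcal G$ that rests at each of the nine pairs on a whole branch. Then $f$ is surjective.

Let $\lambda\in\mathbb D$, $u\in\mathcal C(X)$ and $\varepsilon:=[Tu-\lambda u]/(1-|\lambda|)$. Consider two segments in the square that are both horizontal, both vertical, or both images of vertical segments under $W$. Over every $x$ and for every $n$, their product lies in the image of a fibre under $f^n$. By (2), the mixed differences of $u(x,\cdot,\cdot)$ on such a product are at most $\varepsilon$.

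Expand $u$ as in (5) in the four scalar variables $y_1,y_2,z_1,z_2$, with base point $0$. The terms involving both $y_1,z_1$ or both $y_2,z_2$ are $O(\varepsilon)$. Suppressing $x$, we obtain
$$u=U(y_1,z_2)+U'(y_2,z_1)+O(\varepsilon)\quad\text{modulo }\mathcal A,$$
where $U$ and $U'$ vanish if one argument is zero. The third type of segments shows that, for all $a,b\in[0,1]$, the function
$$(s,t)\mapsto U\big(\tfrac{a+s}2,t\big)+U'\big(s,\tfrac{b+t}2\big)$$
has mixed differences $O(\varepsilon)$.

Take the mixed difference over $\{s,s'\}\times\{0,t\}$, and subtract the results for $a=s$ and $a=s'$. This gives $U(s,t)+U(s',t)-2U(\frac{s+s'}2,t)=O(\varepsilon)$. By Lemma 3, $U(s,t)=sU(1,t)+O(\varepsilon)$. Likewise $U'(s,t)=tU'(s,1)+O(\varepsilon)$.

The choice $a=b=0$ now gives $sU(1,t)+tU'(s,1)=O(\varepsilon)$. Setting $t=1$ and then $s=1$, we conclude that
$$[u-c\,\omega]=O(\varepsilon),\qquad \omega:=y_1z_2-y_2z_1,$$
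where $c:=U(1,1)$ is a continuous function of $x$.

For any $c\in\mathcal C([-1,1])$, the definition of $\mathcal G$ gives $T(c\,\omega)=\frac12(c\circ h)\,\omega$ modulo $\mathcal A$. Hence $\big|\frac12-|\lambda|\big|\,\|c\|=O(\varepsilon)$ for the function $c$ above, and $\lambda\notin\Sigma$ if $|\lambda|\neq\frac12$. On the other hand, $c\mapsto c\circ h$ is a non-surjective isometry. Its spectrum is the closed unit disc, so every unimodular number is an approximate eigenvalue. Thus $\lambda\in\Sigma$ if $|\lambda|=\frac12$.

Finally, any two points of the square are joined by a horizontal and a vertical segment. For either subsystem alone this gives $[u]\le2[T^nu]$ for all $n$, so all eigenmeasures lift. $\square$

### 4.4 Coordinate free lifting from a single factor

With only one subsystem such exceptional sets cannot occur. This needs no coordinates. Let $\Pi:X\to B$ be a continuous surjection of compact metric spaces, with $\Pi\circ f=h\circ\Pi$ for continuous $f$ and $h$, and let $f(X)=X$. Let $\Sigma$ be the set of $\lambda\in\mathbb D$ for which some solution of $h_\#\nu=\lambda\nu$ does not lift. Proposition 1 holds with the same proof for $\mathcal A:=\{\chi\circ\Pi:\chi\in\mathcal C(B)\}$.

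**Theorem 4.** *In this setting, if $0\ne\lambda_0\in\Sigma$, then $\Sigma$ contains every $\lambda$ with $|\lambda_0|\le|\lambda|<1$. Hence there is $\rho\in[0,1]$ with*
$$\Sigma\setminus\{0\}=\{\lambda\ne0:\rho\le|\lambda|<1\}.$$

**Proof:** Since $\Sigma$ is closed, it suffices to treat $|\lambda_0|<|\lambda|<1$.

*Step 1: exact eigenfunctions.* In this step $X$ and $B$ may be any compact Hausdorff spaces. Assume there is $u\notin\mathcal A$ with $Tu-\lambda_0u\in\mathcal A$. We show that $T-\lambda$ is not bounded below modulo $\mathcal A$.

We use the seminorm $[w]:=\sup\{|w(p)-w(q)|:\Pi p=\Pi q\}$, which satisfies
$$\operatorname{dist}(w,\mathcal A)\le[w]\le2\operatorname{dist}(w,\mathcal A).$$
For the first inequality, note that by compactness $w$ is within $[w]+\delta$ of a constant over a neighbourhood of each point of $B$, and patch these constants with a partition of unity.

For $p,q$ in a common fibre we have $u(f^np)-u(f^nq)=\lambda_0^n(u(p)-u(q))$. Let $F:\mathbb C\to[0,1]$ be Lipschitz, let $\chi:B\to[0,1]$ be continuous, and put $\psi:=(\chi\circ\Pi)\cdot(F\circ u)$. Then
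$$[\psi]\le1,\qquad [T^M\psi]\le\operatorname{Lip}(F)\,|\lambda_0|^M[u].$$
So, given $F$, for all large $M$ and every $\chi$ the sum $w$ in (3) satisfies $[Tw-\lambda w]\le2$. It remains to make $[w]$ arbitrarily large.

Fix $p,q$ in one fibre with $u(p)\neq u(q)$. Put $s_n:=u(f^np)$, $t_n:=u(f^nq)$ and $x_n:=h^n(\Pi p)$. Then $s_n\ne t_n$ for all $n$, and
$$w(p)-w(q)=\sum_{n<M}\lambda^{-n}\chi(x_n)\big(F(s_n)-F(t_n)\big). \tag{6}$$

Suppose first that the $x_n$ are distinct. Given $L$, choose $F$ with $F(s_L)=1$ and $F(t_L)=0$, and then a large $M>L$. Choose $\chi$ equal to $1$ at $x_L$ and to $0$ at the other $x_n$ with $n<M$. Then (6) equals $\lambda^{-L}$.

Otherwise we replace $p,q$ by iterates, so that $x_0$ is periodic with minimal period $k$. On the fibre over $x_0$ the function $T^ku-\lambda_0^ku$ is constant, and by adding a constant to $u$ we make it zero. Then $s_n=\lambda_0^ns_0$ and $t_n=\lambda_0^nt_0$ for all multiples $n$ of $k$. We may assume $|t_0|\le|s_0|$, so $s_0\ne0$.

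Let $L$ be a multiple of $k$. The point $s_L$ is isolated in the set $\{s_n,t_n:k\mid n\}$. Choose $F$ equal to $1$ at $s_L$ and to $0$ on the rest of this set, and a large $M>L$. Choose $\chi$ equal to $1$ at $x_0$ and to $0$ on the rest of the cycle. Then (6) equals $\lambda^{-L}$, or $\lambda^{-L}-\lambda^{-L'}$ if $t_{L'}=s_L$ for a multiple $L'$ of $k$. In the latter case $L'<L$, because $|t_0|\le|s_0|$ and $t_L\ne s_L$.

In all cases $[w]\ge(1-|\lambda|)|\lambda|^{-L}$, and $L$ can be taken arbitrarily large.

*Step 2: reduction to Step 1.* Following [2], let $\tilde{\mathcal C}$ be the space of bounded sequences in $\mathcal C(X)$ modulo null sequences. It is a commutative unital $C^*$-algebra. The classes of bounded sequences in $\mathcal A$ form a unital $C^*$-subalgebra $\tilde{\mathcal A}$, and
$$\operatorname{dist}\big((u_i),\tilde{\mathcal A}\big)=\limsup_i\operatorname{dist}(u_i,\mathcal A). \tag{7}$$
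The operator $T$ acts termwise as a unital $*$-endomorphism that preserves $\tilde{\mathcal A}$. By Gelfand duality these objects come from a system and a factor on compact Hausdorff spaces.

Since $\lambda_0\in\Sigma$, there are $u_i$ with $\operatorname{dist}(u_i,\mathcal A)=1$ and $\operatorname{dist}(Tu_i-\lambda_0u_i,\mathcal A)\to0$. After subtracting elements of $\mathcal A$ we may assume $\|u_i\|\le2$. The class of $(u_i)$ satisfies the hypothesis of Step 1. If $\lambda\notin\Sigma$, the inequality of Proposition 1 would pass to $\tilde{\mathcal C}$ by (7), contradicting Step 1. $\square$

By Corollary 1, every $\rho\in(0,1)$ occurs.

## 5 Applications to polynomial systems and almost invariant sets

We now show that the obstruction appears in the polynomial setting of the computations in [12], and for eigenmeasures with very simple densities.

### 5.1 A polynomial map of the cube

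Let $q\ge10$ be an integer and $\varepsilon:=1/q$. On $[-1,1]^3$ consider
$$x^+=C_M(x),\qquad y^+=C_3\big(\varepsilon y+(1-\varepsilon)x\big),\qquad z^+=C_3\big(\varepsilon z+(1-\varepsilon)C_L(x)\big), \tag{8}$$
with subsystems $(x,y)$ and $(x,z)$.

**Proposition 3.** *For suitable $L$ and $M$, the map (8) sends $[-1,1]^3$ onto itself, and*
$$\{81\varepsilon^2\le|\lambda|<1\}\subset\Sigma\subset\{\varepsilon^2\le|\lambda|<1\}.$$
*Every eigenmeasure of either subsystem with $|\lambda|<\varepsilon$ lifts.*

**Proof:** The cube is clearly mapped into itself. Choose $L$ such that the graph of $C_L$ is $\varepsilon/4$-dense in $[-1,1]^2$ in the maximum norm. For every $x$ the set $C_M^{-1}(x)$ meets all branches of $C_M$. So for large $M$ the points $(x',C_L(x'))$ with $C_M(x')=x$ are $\varepsilon/2$-dense, uniformly in $x$.

Divide $[-\frac12,\frac12]^2$ into $q^2$ squares of side $\varepsilon$. For a square with centre $c$, pick a preimage $x'$ of $x$ with $(x',C_L(x'))$ within $\varepsilon/2$ of $c/(1-\varepsilon)$. The square then lies in $(1-\varepsilon)(x',C_L(x'))+[-\varepsilon,\varepsilon]^2$.

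Since $C_3$ maps $[-\frac12,\frac12]$ homeomorphically onto $[-1,1]$, the map (8) is surjective, and the first part of Theorem 2 applies with $n=1$ and $M_1=M_2=q$. This gives the second inclusion and the statement on lifting. The second part of Theorem 2 applies with $\beta_1=\beta_2=9\varepsilon$ and gives the first inclusion. $\square$

### 5.2 Explicit eigenmeasures that attain the threshold

Let the driver be the shift on sequences $x=(\xi_n,\zeta_n)_{n\ge0}$ of pairs of bits, realized on a Cantor set in $\mathbb R$. Let $y,z\in[0,1]$ evolve by
$$y^+=\tfrac12(y+\xi_0),\qquad z^+=\tfrac12(z+\zeta_0).$$
By Corollary 1 the threshold is $\frac14$ for gluing and $\frac12$ for lifting.

Put $s_n:=(-1)^{\xi_n+\zeta_n}$. For $0<\lambda<1$, define a shift-invariant probability measure $\nu$ as follows. The sequence $(s_n)$ is a stationary Markov chain that keeps its sign with probability $\frac{1+\lambda}2$. The $\xi_n$ are independent fair bits, independent of $(s_n)$; the same is then true of the $\zeta_n$. Define
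$$\mu_1:=s_0\,\nu\otimes dy,\qquad\mu_2:=s_0\,\nu\otimes dz .$$
These measures have density $\pm1$ with respect to the invariant measures $\nu\otimes dy$ and $\nu\otimes dz$. For $\lambda$ near $1$ they describe the splitting into the almost invariant sets $\{s_0=\pm1\}$.

**Proposition 4.** *The pair $(\mu_1,\mu_2)$ is a $\lambda$-family, and it glues if and only if $\lambda<\frac14$. For $\lambda<\frac12$ each of the two measures lifts.*

**Proof:** Both measures have $x$-marginal $s_0\nu$. Under $\nu\otimes dy$, the variable $\frac12(y+\xi_0)$ is uniform and independent of $(s_0,h(x))$. Moreover $\mathbb E[s_0\mid h(x)]=\lambda s_1$. Hence $\mu_1$ is an eigenmeasure with eigenvalue $\lambda$, and by symmetry so is $\mu_2$. The positive statements now follow from Corollary 1.

Suppose that $\mu$ glues the pair. If $\lambda=\frac14$, take $u:=yz$. Then $Tu-\frac14u=\frac14(\zeta_0y+\xi_0z+\xi_0\zeta_0)$ lies in $\mathcal A$, so its integral is determined by $\mu_1$ and $\mu_2$. This gives the contradiction
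$$0=\langle Tu-\tfrac14u,\mu\rangle=\tfrac14\big(0+0+\tfrac14\big).$$

Let $\lambda>\frac14$. Put $\mu^0:=s_0\,\nu\otimes dy\otimes dz$ and $e_k:=\exp\big(2\pi i\,2^k(y-z)\big)$. For fixed $k$, the seminorm $[T^ne_k]$ is at most a constant times $4^{-n}$. Since $\mu-\mu^0$ annihilates $\mathcal A$,
$$\langle e_k,\mu\rangle=\lim_{n\to\infty}\lambda^{-n}\langle T^ne_k,\mu\rangle=\lim_{n\to\infty}\lambda^{-n}\langle T^ne_k,\mu^0\rangle. \tag{9}$$

After $n$ steps the difference of the two responses is
$$2^{-n}(y-z)+\sum_{j=1}^n2^{-j}(\xi_{n-j}-\zeta_{n-j}).$$
Conditionally on all the signs, the variables $\xi_l-\zeta_l$ are independent. Each is $0$ if $s_l=1$, and is a fair sign if $s_l=-1$. With $\vartheta_j:=\pi2^{k-j}$ we get
$$\langle T^ne_k,\mu^0\rangle=r_n\,\mathbb E\Big[s_0\prod_{j=1}^n\big(\cos^2\vartheta_j+s_{n-j}\sin^2\vartheta_j\big)\Big],\qquad r_n:=\Big|\int_0^1e^{2\pi i2^{k-n}y}dy\Big|^2\to1 .$$
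The factors with $j\le k$ equal $1$, and the factor with $j=k+1$ equals $s_{n-k-1}$.

The variables $s_0,\ s_0s_1,\ s_1s_2,\dots$ are independent with non-negative means. So every product of the $s_l$ has non-negative expectation, a special case of Griffiths' inequality. We expand the remaining factors and keep only the term consisting of cosines. Viète's product then gives, for $n>k$,
$$\langle T^ne_k,\mu^0\rangle\ge r_n\,\lambda^{n-k-1}\prod_{l\ge2}\cos^2\frac{\pi}{2^l}=\frac4{\pi^2}\,r_n\,\lambda^{n-k-1}.$$
By (9), $\|\mu\|\ge|\langle e_k,\mu\rangle|\ge\frac4{\pi^2}\lambda^{-k-1}$ for every $k$, which is impossible. $\square$

The example has a simple interpretation. The binary digits of $y$ alone, or of $z$ alone, are pure noise. Together they record the past of the chain $(s_n)$. The cancellation between the two signs, which produces the factor $\lambda$ in each subsystem, therefore does not take place for $\mu^0$.

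## 6 Conclusion

When compatible complex measures have a common extension, the gluing theorem of Schlosser and Korda extends to all eigenmeasures of Lipschitz differential equations and to unimodular eigenvalues of maps. Without further hypotheses it extends to no eigenvalue inside the unit disc. For surjective maps with two subsystems the exceptional set can be any relatively closed symmetric set, and it cannot be detected by testing whether eigenmeasures of each subsystem lift. More can be said under extra structure: for a single factor, and for scalar linear filters with the covering property, the non-zero exceptional eigenvalues form an annulus.

Two questions remain. We do not know which exceptional sets occur for smooth maps of a box, beyond those found here. For nonlinear scalar responses, Theorem 2 gives bounds on the exceptional set but does not determine it.
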